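\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pr}{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\begin{center}
{\Large\bf Optimal Growth with Risk Sensitive Preferences:\\[3pt]
Necessary and Sufficient Conditions for a Unique\\[3pt]
Solution to the Bellman Equation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} This paper determines when the Bellman equation of the one-sector growth model with risk sensitive preferences has exactly one solution. The shocks are i.i.d., the utility function is non-negative, continuous, increasing and strictly concave, and output is continuous, non-decreasing and concave in investment. No growth or moment condition is imposed. For every non-decreasing weight, we replace the expected growth condition of \citet{bj} by two conditions on the primitives that together are necessary and sufficient for existence and uniqueness in the weighted space. There is exactly one concave solution if and only if $\beta m<1$, where $\beta$ is the discount factor and $m$ is the essential infimum of the average product at infinity. There is exactly one solution among all real-valued Borel functions if and only if a $\log\log$ integral of the lower tail of output converges. In each of these cases of uniqueness, the solution is the value function and a stationary optimal policy exists. None of the criteria depends on the risk sensitive coefficient $\gamma>0$.

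\section{Introduction}

This paper is concerned with dynamic programming in the one-sector stochastic growth model when utility may be unbounded from above. The agent ranks consumption plans by the recursion of \citet{hs},
\begin{equation}\label{pref}
V_t=u(c_t)-\frac\beta\gamma\ln E_t\,e^{-\gamma V_{t+1}},
\end{equation}
where $\beta\in(0,1)$ and $\gamma>0$. An investment $y$ yields the output $f(y,\xi)$, and the shocks $\xi$ are i.i.d. The basic result for this model is Theorem 1 of \citet{bj}. In the tradition of \citet{w}, it assumes that $u$ is dominated by a weight $w$ whose \emph{expected} growth factor is below $1/\beta$. It concludes that the Bellman equation has a unique solution among the $w$-bounded, continuous, concave, non-decreasing and non-negative functions, and that a stationary policy is optimal.

Later work has enlarged the class of models. \citet{rs} treat general decision problems with preferences (\ref{pref}) on compact state spaces, \citet{mst} admit rewards that are unbounded from below, and \citet{grs} add regime switching. \citet{msw} obtain a unique concave solution in an income fluctuation problem with Markov income, provided that the safe gross return is below $1/\beta$. These results give sufficient conditions for uniqueness within a prescribed class of functions. For the utility of a given consumption process, \citet{ch} and \citet{ms} prove existence and uniqueness theorems and exhibit recursions with several solutions. For deterministic additive problems, \citet{k} derives uniqueness from conditions of transversality type. As far as we know, necessary and sufficient conditions for the model of \citet{bj} have not been published.

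We provide such conditions, keeping only the continuity, monotonicity and concavity assumptions of that model and its normalisation $u(0)=0$. We do not consider Markov shocks or utilities unbounded from below. There are three results. Theorem \ref{thm1} determines the value function, up to additive and multiplicative constants, by a deterministic minimisation over sequences of incomes. It also characterises the weights $w$ for which there is exactly one $w$-bounded solution, and it contains Theorem 1 of \citet{bj}. Theorem \ref{thm2} shows that there is exactly one concave solution if and only if $\beta m<1$, where $m$ is the essential infimum of $\lim_{y\to\infty}f(y,\xi)/y$. Theorem \ref{thm3} shows that there is exactly one real-valued solution, with no restriction on its shape or growth, if and only if
\begin{equation}\label{loglog}
\int_0^1\ln^+\ln\frac1{P\big(f(y,\xi)\le(1+\varepsilon)y\big)}\,d\varepsilon<\infty
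\quad\mbox{for some } y\ge1.
\end{equation}
Condition (\ref{loglog}) involves none of $u$, $\beta$ and $\gamma$. It holds, for instance, for a linear technology with lognormal returns, however large their mean.

Several ideas are borrowed. The use of the association inequality comes from \citet{bj}. Our deterministic problems rest on the familiar reading of (\ref{pref}) as a game against an opponent who pays an entropy penalty, see \citet{hs2}. Additional solutions are built by exhaustion, normalisation and a Harnack type bound, as positive harmonic functions are in potential theory. Finally, (\ref{loglog}) has the form of the hypothesis in Levinson's $\log\log$ theorem, and the summation over level sets in Lemma \ref{domar} is the device of \citet{d}.

Section 2 introduces the model and the new conditions. Section 3 deals with weighted spaces, Section 4 with concave solutions and Section 5 with arbitrary solutions. Section 6 evaluates the criteria in three examples. Two classical facts are recalled in the Appendix.

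\section{The Model}

Let $\R_+=[0,\infty)$. In period $t=1,2,\ldots$ the agent holds an income $x_t\in\R_+$, invests $y_t\in[0,x_t]$ and consumes the rest. The next income is $x_{t+1}=f(y_t,\xi_t)$, where the $\xi_t$ are independent copies of a random variable $\xi$ with law $\nu$ on $\R_+$. We fix $\beta\in(0,1)$ and $\gamma>0$. Our only standing assumptions are the following.
\begin{itemize}
\item[(U1)] $u:\R_+\to\R_+$ is continuous, increasing and strictly concave, with $u(0)=0$.
\item[(F1)] $f:\R_+\times\R_+\to\R_+$ is continuous, non-decreasing and concave in its first argument, and Borel measurable in the second.
\end{itemize}

For a random variable $X$ put $\rho(X):=-\frac1\gamma\ln Ee^{-\gamma X}$. On variables with values in $[0,\infty]$ this functional has the following properties.
\begin{itemize}
\item[(P1)] It is monotone, and $\rho(X+c)=\rho(X)+c$. If $X\le Y<\infty$ and $\rho(X)=\rho(Y)$, then $X=Y$ a.s.
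\item[(P2)] It is concave, and so $\rho(kX)\le k\rho(X)$ for $k\ge1$. If $X,Y$ are finite and $\rho(\frac{X+Y}2)=\frac{\rho(X)+\rho(Y)}2$, then $X-Y$ is a.s.\ constant.
\item[(P3)] If $X_n\to X$ a.s., then $\rho(X_n)\to\rho(X)$.
\end{itemize}
Here (P2) is H\"older's inequality with its equality case, and (P3) is bounded convergence.

A \emph{policy} $\pi=(\pi_t)$ is a sequence of Borel maps that assign an investment $\pi_t(\omega_t)\in[0,x_t]$ to each history $\omega_t=(x_1,y_1,\ldots,x_t)$. For a non-negative Borel function $v$ of $\omega_{t+1}$ let
$$L_{\pi_t}v(\omega_t):=u(x_t-\pi_t(\omega_t))+\beta\rho\big(v(\omega_t,\pi_t(\omega_t),f(\pi_t(\omega_t),\xi))\big).$$
The $n$-stage utility $J_n(x,\pi):=L_{\pi_1}\cdots L_{\pi_n}0\,(x)$ is non-decreasing in $n$. Its limit in $[0,\infty]$ is denoted by $J(x,\pi)$.

\medskip\noindent{\it The problem statement.} The agent looks for the value function $V(x):=\sup_\pi J(x,\pi)$ and for a policy that attains it. For a Borel function $v$ define
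$$Sv(y):=\beta\rho\big(v(f(y,\xi))\big),\qquad Lv(x):=\sup_{y\in[0,x]}\big(u(x-y)+Sv(y)\big).$$
By a \emph{solution} we mean any Borel function $v:\R_+\to\R$ that satisfies the Bellman equation $v=Lv$. No integrability is required, so $Sv$ may a priori equal $-\infty$. A \emph{weight} is a non-decreasing function $w:\R_+\to[1,\infty)$, and $B_w$ is the space of Borel functions with $\|v\|_w:=\sup|v|/w<\infty$.

\medskip
We now introduce the quantities that enter our conditions. By (F1), the ratio $f(y,z)/y$ is non-increasing in $y>0$. Hence
$$m:=\operatorname*{ess\,inf}\ \lim_{y\to\infty}\frac{f(y,\xi)}y$$
is finite, and $f(y,\xi)\ge my$ a.s. For $x,x'\ge1$ let
$$I(x,x'):=-\ln P\big(f(x,\xi)\le x'\big)\in[0,\infty].$$
This is the relative entropy cost of conditioning the shock so that the investment $x$ yields at most $x'$. It is non-decreasing in $x$ and non-increasing in $x'$, and it is infinite for $x'<mx$. Fix $M\ge1$ with $P(f(1,\xi)\le M)\ge\frac12$. The monotonicity of $f(y,z)/y$ gives
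\begin{equation}\label{scale}
I(\lambda x,\lambda x')\le I(x,x')\quad\mbox{for }\lambda\ge1,\qquad\quad I(x,Mx)\le\ln2.
\end{equation}

A \emph{path from $x$} is a sequence $s=(s_t)_{t\ge0}$ in $[1,\infty)$ with $s_0=x$. Its \emph{cost} and its \emph{utility} are
$$K(s):=\sum_{t\ge0}\beta^tI(s_t,s_{t+1}),\qquad
U(s):=\sup\Big\{\sum_{t\ge0}\beta^tu(a_ts_t):\ a_t\ge0,\ \sum_{t\ge0}a_t\le1\Big\}.$$
Thus $U(s)$ is the value of a deterministic savings problem with gross returns $s_{t+1}/s_t$. For $x\ge1$ put
$$\Psi(x):=\inf_s\big(K(s)+U(s)\big),\qquad
w_*(x):=\inf_s\inf_{n\ge0}\Big(\sum_{t<n}\beta^tI(s_t,s_{t+1})+\beta^nw(s_n)\Big),$$
where $s$ runs over the paths from $x$. Both functions are non-decreasing, because lowering $s_0$ increases none of the terms. Our conditions on a weight are these.
\begin{itemize}
\item[(G1)] $\Psi/w$ is bounded on $[1,\infty)$.
\item[(G2)] $w_*$ is bounded on $[1,\infty)$.
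\end{itemize}
Neither of them involves $\gamma$.

\begin{rmk}
In addition to (U1) and (F1), \citet{bj} assume that, for a continuous weight $w$ and some constants $d>0$ and $\alpha<1/\beta$,
\begin{equation}\label{BJ}
u\le dw\qquad\mbox{and}\qquad Ew(f(x,\xi))\le\alpha w(x),\quad x\in\R_+.
\end{equation}
Lemma \ref{drift} shows that (\ref{BJ}) implies (G1) and (G2). Example \ref{ex1} shows that (G1) and (G2) may hold when no weight satisfies (\ref{BJ}).
\end{rmk}

\section{The Bellman Equation}

The main result reads as follows.

\begin{thm}\label{thm1}
Assume (U1) and (F1), and let $w$ be a weight.
\begin{itemize}
\item[(a)] There is a finite constant $C$, depending only on $\beta$, $\gamma$ and $M$, such that
$$C^{-1}(1+\Psi(x))\le1+V(x)\le C(1+\Psi(x)),\qquad x\ge1.$$
A solution exists if and only if $\Psi(1)<\infty$. A solution in $B_w$ exists if and only if (G1) holds.
\item[(b)] There is exactly one solution in $B_w$ if and only if (G1) and (G2) hold. If (G1) holds and (G2) fails, then $B_w$ contains a continuum of solutions.
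\item[(c)] Under (G1) and (G2) the solution in $B_w$ is $V$, and $V$ is continuous, increasing and strictly concave. The supremum in $LV(x)$ is attained at a single point $i^*(x)$. The functions $i^*$ and $c^*(x):=x-i^*(x)$ are continuous and non-decreasing, and the stationary policy $i^*$ is optimal, that is, $J(\cdot,i^*)=V$.
\end{itemize}
\end{thm}

The proof is preceded by eight lemmas. Let $\M$ be the set of non-decreasing functions from $\R_+$ to $[0,\infty]$. The operators $S$ and $L$ are monotone and map $\M$ into itself. Adding a constant $c$ to $v$ adds $\beta c$ to $Sv$ and to $Lv$. Moreover, $Sv\le Lv\le u+Sv$ for $v\in\M$. We write
$$\ell:=\frac{\ln2}\gamma,\qquad\kappa:=\frac\beta{2\gamma},\qquad C_0:=1+\frac\ell{1-\beta}.$$

\begin{lem}\label{basic}
\begin{itemize}
\item[(i)] If $v_n\in\M$ and $v_n\to v$ pointwise, then $Sv_n\to Sv$ and $Lv_n\to Lv$ pointwise.
\item[(ii)] If $v\in\M$ is finite and concave, then so are $Sv$ and $Lv$.
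\item[(iii)] If $v,h\in\M$, then $S(v+h)\le Sv+Sh$ and $L(v+h)\le Lv+Sh$.
\item[(iv)] $L^n0\uparrow V$ and $V=LV$. The function $V$ is concave, and it is finite if $V(1)<\infty$.
\item[(v)] Every solution $v$ belongs to $\M$ and satisfies $v\ge V$. Every concave solution is continuous.
\end{itemize}
\end{lem}

\begin{proof}
(i) The claim for $S$ is (P3), and it gives $\liminf Lv_n\ge Lv$. Given $x$ and $\varepsilon>0$, choose $0=y_0\le\dots\le y_k=x$ with $u(x-y_{j-1})-u(x-y_j)\le\varepsilon$. As $Sv_n$ is non-decreasing,
$$Lv_n(x)\le\varepsilon+\max_j\big(u(x-y_j)+Sv_n(y_j)\big).$$
Thus $\limsup Lv_n(x)\le\varepsilon+Lv(x)$.

(ii) The function $Sv$ is finite because $Ee^{-\gamma v(f(y,\xi))}>0$. It is concave by (F1), (P1) and (P2). Maximising a jointly concave function of $(x,y)$ over $y\in[0,x]$ gives a concave function of $x$.

(iii) For the first inequality apply Proposition \ref{assoc} to $X=f(y,\xi)$ and the functions $e^{-\gamma v}$ and $e^{-\gamma h}$. The second follows because $Sh(y)\le Sh(x)$ for $y\le x$.

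(iv) By (P3) and the maximum theorem, each $L^n0$ is finite and continuous. By (ii) and (U1), the maximiser in $L(L^n0)(x)$ is unique, and hence continuous in $x$. Backward induction gives $\sup_\pi J_n(\cdot,\pi)=L^n0$, and taking the supremum over $n$ yields $L^n0\uparrow V$. Now (i) and (ii) show that $V=LV$ and that $V$ is concave. Finally, $V(x)\le\max\{1,x\}V(1)$.

(v) The function $Lv$ is non-decreasing for any $v$. Hence a solution is non-decreasing, and $v(0)=Sv(0)\ge\beta v(0)$. Thus $v\ge0$ and $v=L^nv\ge L^n0$. A concave solution can be discontinuous only at $0$. If $j:=v(0+)-v(0)$, then $\lim_{y\downarrow0}v(f(y,z))\le v(f(0,z))+j$ for all $z$. From $v\le u+Sv$ and (P3) we get $v(0+)\le v(0)+\beta j$, so $j=0$.
\end{proof}

The next lemma compares $S$ with a deterministic minimisation.

\begin{lem}\label{quant}
Let $h\in\M$ be finite and let $x\ge1$. Then
\begin{align}
Sh(x)&\le\beta h(x')+I(x,x')/\gamma\qquad\mbox{for all }x'\ge1,\label{up}\\
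Sh(x)&\ge\inf_{x'\ge1}\big(\beta h(x')+\kappa I(x,x')\big)-h(1)-\ell.\label{low}
\end{align}
\end{lem}

\begin{proof}
Inequality (\ref{up}) follows from $Ee^{-\gamma h(f(x,\xi))}\ge e^{-\gamma h(x')}P(f(x,\xi)\le x')$. Let $A$ be the infimum in (\ref{low}), and let $F$ be the distribution function of $X:=\max\{f(x,\xi),1\}$. Then $I(x,X)=-\ln F(X)$, and therefore
$$h(f(x,\xi))+h(1)\ge h(X)\ge\frac A\beta+\frac1{2\gamma}\ln F(X).$$
Since $P(F(X)\le p)\le p$ for all $p\in[0,1]$, we have $EF(X)^{-1/2}\le2$. Consequently, $Ee^{-\gamma h(f(x,\xi))}\le2e^{\gamma h(1)-\gamma A/\beta}$, which implies (\ref{low}).
\end{proof}

\begin{lem}\label{value}
Let $x\ge1$.
\begin{itemize}
\item[(i)] Every path $s$ from $x$ satisfies
$$V(x)\le U(s)+\frac{K(s)}\gamma+\frac{MU(s)+\ell}{1-\beta}.$$
\item[(ii)] Let $V$ be finite and put $D:=V(x)+(V(1)+\ell+1)/(1-\beta)$. Then some path $s$ from $x$ satisfies $K(s)\le D/\kappa$ and $U(s)\le2D$.
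\end{itemize}
\end{lem}

\begin{proof}
(i) We may assume that $K(s)$ and $U(s)$ are finite. Put $V_n:=L^n0$, $B:=(MU(s)+\ell)/(1-\beta)$ and
$$K_j:=\sum_{t\ge j}\beta^tI(s_t,s_{t+1}),\qquad
U_j(\lambda):=\sup\Big\{\sum_{t\ge j}\beta^tu(a_ts_t):\ a_t\ge0,\ \sum_{t\ge j}a_t\le\lambda\Big\}.$$
By (U1), $U_j(M)\le MU(s)$. We prove by induction on $n$ that
\begin{equation}\label{ind}
\beta^jV_n(r)\le U_j(r/s_j)+K_j/\gamma+B\qquad\mbox{for all }j\ge0\mbox{ and }r\in[0,Ms_j].
\end{equation}
This is clear for $n=0$. Assume it for $n$, and take $0\le y\le r\le Ms_j$.

Suppose first that $y\ge s_j$, so that $\lambda:=y/s_j\in[1,M]$. By (\ref{up}) with $x'=\lambda s_{j+1}$, by (\ref{scale}), and by (\ref{ind}) with the index $j+1$,
$$\beta^jSV_n(y)\le\beta^{j+1}V_n(\lambda s_{j+1})+\beta^jI(s_j,s_{j+1})/\gamma\le U_{j+1}(\lambda)+K_j/\gamma+B.$$
Moreover, $\beta^ju(r-y)+U_{j+1}(\lambda)\le U_j(r/s_j)$.

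Suppose next that $y<s_j$. Then $SV_n(y)\le SV_n(s_j)\le\beta V_n(Ms_j)+\ell$. This time we use (\ref{ind}) with the same index $j$ and obtain
$$\beta^jSV_n(y)\le\beta\big(MU(s)+K_j/\gamma+B\big)+\ell\le K_j/\gamma+B.$$
Moreover, $\beta^ju(r-y)\le U_j(r/s_j)$.

In both cases $\beta^j(u(r-y)+SV_n(y))$ is at most the right-hand side of (\ref{ind}), which completes the induction. Now take $j=0$ and $r=x$, and let $n\to\infty$.

(ii) Starting from $s_0=x$, use (\ref{low}) to choose $s_{t+1}\ge1$ with
$$\beta V(s_{t+1})+\kappa I(s_t,s_{t+1})\le SV(s_t)+V(1)+\ell+1.$$
Let $\delta_t:=V(s_t)-SV(s_t)\ge0$. Multiplying by $\beta^t$ and summing, we get
\begin{equation}\label{tele}
\beta^nV(s_n)+\sum_{t<n}\beta^t\big(\kappa I(s_t,s_{t+1})+\delta_t\big)\le D,\qquad n\ge0.
\end{equation}
Hence $K(s)\le D/\kappa$. Since $SV$ is concave and non-negative, every $a\in[0,1]$ satisfies
$$V(s_t)\ge u(as_t)+SV((1-a)s_t)\ge u(as_t)+(1-a)SV(s_t).$$
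Thus $u(as_t)\le\delta_t+aV(s_t)$, and (\ref{tele}) gives $U(s)\le2D$.
\end{proof}

Here is a convenient way to verify (G1) and (G2).

\begin{lem}\label{drift}
Suppose that there are $\alpha<1/\beta$, $q>0$ and $\bar x\ge1$ such that
\begin{equation}\label{Q}
P\big(w(f(x,\xi))\le\alpha w(x)\big)\ge q\qquad\mbox{for all }x\ge\bar x.
\end{equation}
Then (G2) holds. If also $u\le dw$ for some $d$, then (G1) holds. Condition (\ref{Q}) is met under (\ref{BJ}). It is also met by $w(x)=(1+x)^p$ whenever $p>0$ and $\beta m^p<1$.
\end{lem}

\begin{proof}
We may take $\alpha\ge1$. For $x\ge\bar x$, the set $\{r:w(r)\le\alpha w(x)\}$ is an interval that contains $[0,x]$. Hence it contains a point $x'\ge x$ with $I(x,x')\le\ln(2/q)$. Iterating, we obtain a path from $x$ with $K(s)\le\ln(2/q)/(1-\beta)$ and $w(s_t)\le\alpha^tw(x)$. Thus $w_*(x)\le K(s)$, and $U(s)\le dw(x)/(1-\alpha\beta)$ if $u\le dw$. The monotonicity of $w_*$ and $\Psi$ takes care of $[1,\bar x]$.

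Under (\ref{BJ}), Markov's inequality gives (\ref{Q}) with any constant from $(\alpha,1/\beta)$. If $\beta m^p<1$, choose $r>\max\{m,1\}$ with $\beta r^p<1$. The probability $P(f(x,\xi)\le rx)$ is non-decreasing in $x$ and positive for large $x$. This gives (\ref{Q}) with $\alpha=r^p$.
\end{proof}

Since $u(x)\le u(1)(1+x)$, we have in particular that
\begin{equation}\label{linear}
\mbox{if }\beta m<1,\mbox{ then the weight }1+x\mbox{ satisfies (G1) and (G2).}
\end{equation}

\begin{lem}\label{dich}
\begin{itemize}
\item[(i)] If (G2) holds, $h\in\M\cap B_w$ and $h\le Sh$, then $h=0$.
\item[(ii)] If (G2) fails, then there is an unbounded $b\in\M\cap B_w$ with $b\le Sb$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Iterating (\ref{up}) along paths gives $h\le\max\{\|h\|_w,1/\gamma\}\,w_*$ on $[1,\infty)$. So $h$ is bounded, and $h\le Sh$ yields $\sup h\le\beta\sup h$.

(ii) By definition, $w_*\le w$ and $w_*(x)\le I(x,x')+\beta w_*(x')$. The function $h(x):=\kappa w_*(\max\{x,1\})$ is unbounded and belongs to $\M\cap B_w$. Put $A:=(h(1)+\ell)/(1-\beta)$. By (\ref{low}), $Sh\ge h-(1-\beta)A$ on $[1,\infty)$. On $[0,1)$ this inequality holds because its right-hand side is negative. Let $b:=(h-A)^+$. Then $Sb\ge Sh-\beta A\ge h-A$ and $Sb\ge0$, so $Sb\ge b$.
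\end{proof}

The following bound of Harnack type turns a comparison at one point into a global one.

\begin{lem}\label{harnack}
Let $b,h\in\M$, where $b$ is finite, $b\le Sb$ and $Sh\le h$. If $b(x_0)>h(x_0)+C_0$ for some $x_0$, then $h\le C(1+b)$ for some finite $C$.
\end{lem}

\begin{proof}
Let $k\in\R_+$ and write $b\wedge k:=\min\{b,k\}$. From $e^{-\gamma(b\wedge k)}\le e^{-\gamma b}+e^{-\gamma k}$ we get $S(b\wedge k)\ge Sb\wedge\beta k-\ell\ge b\wedge\beta k-\ell$. By induction,
$$S^n(b\wedge k)\ge b\wedge\beta^nk-\frac\ell{1-\beta},\qquad n\ge0.$$
Fix $x$ and let $k\le h(x)$. Since $b$ and $h$ are non-decreasing, $b\wedge k\le b(x)+h$ on all of $\R_+$. Applying $S^n$ and evaluating at $x_0$, we obtain
$$\min\{b(x_0),\beta^nk\}\le\beta^nb(x)+h(x_0)+\frac\ell{1-\beta}.$$
Take the least $n\ge0$ with $\beta^nb(x)\le1$. The right-hand side is then at most $h(x_0)+C_0$, which is less than $b(x_0)$. Hence
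$$k\le(h(x_0)+C_0)\beta^{-n}\le(h(x_0)+C_0)\max\{1,b(x)/\beta\}.$$
It remains to let $k\uparrow h(x)$.
\end{proof}

\begin{lem}\label{build}
Let $V$ be finite, and let $b\in\M$ be finite with $b\le Sb$. If $V(x_0)\le c<b(x_0)$, then there is $v\in\M$ with $v=Lv$ and $v(x_0)=c$.
\end{lem}

\begin{proof}
Fix an integer $N>x_0$ and $k\in\R_+$. The set $\{v\in\M:V\le v\le V+k\}$ is complete in the uniform distance. Consider the operator that sends $v$ to the function equal to $Lv$ on $[0,N]$ and to $V+k$ on $(N,\infty)$. Since $V\le Lv\le V+\beta k$, it maps this set into itself, and it is a contraction with modulus $\beta$. Let $v_{N,k}$ be its fixed point. Iterating from $V$, we see that
$$v_{N,0}=V,\qquad v_{N,k}\le v_{N,k'}\le v_{N,k}+k'-k\quad\mbox{for }k\le k'.$$

Let $g:=\lim_{k\to\infty}v_{N,k}$. Then $g=\infty$ on $(N,\infty)$, and $g=Lg\ge Sg$ on $[0,N]$ by Lemma \ref{basic}(i). The number $\delta:=\sup_{[0,N]}(b-g)^+$ is finite, and $b\le g+\delta$ on $\R_+$. Hence $b\le Sb\le g+\beta\delta$ on $[0,N]$, which forces $\delta=0$. In particular, $g(x_0)>c$. By continuity in $k$, there is $k_N$ with $v_{N,k_N}(x_0)=c$.

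By Proposition \ref{helly}, a subsequence of $(v_{N,k_N})_N$ converges pointwise to some $v\in\M$. Then $v(x_0)=c$, and $v=Lv$ by Lemma \ref{basic}(i).
\end{proof}

\begin{lem}\label{fast}
Let $\beta m\ge1$ and let $V$ be finite.
\begin{itemize}
\item[(i)] If $v\in\M$ and $v=Lv$, then $v(mx)\le v(x)/\beta\le mv(x)$ for all $x$.
\item[(ii)] For every real $c\ge V(1)$ there is a solution with $v(1)=c$.
\item[(iii)] If $w$ violates (G2), then every solution belongs to $B_w$.
\end{itemize}
\end{lem}

\begin{proof}
Since $f(x,\xi)\ge mx$ a.s., we have $Sh(x)\ge\beta h(mx)$ for $h\in\M$. Together with $v\ge Sv$, this proves (i). It also shows that $b(x):=(c+1)x$ satisfies $b\le Sb$. Lemma \ref{build} provides $v=Lv$ with $v(1)=c$, and $v$ is finite by (i), because $m>1$. This proves (ii).

For (iii), take $b$ from Lemma \ref{dich}(ii) and let $v$ be a solution. Choose $j\ge1$ so that $\lambda:=m^j$ satisfies $b(\lambda)>v(1)+C_0$, and put $h(x):=v(x/\lambda)$. As $f(x,z)/\lambda\le f(x/\lambda,z)$, we have $Sh(x)\le Sv(x/\lambda)\le h(x)$. Lemma \ref{harnack} with $x_0=\lambda$ gives $h\in B_w$. Finally, $v\le\lambda h$ by (i).
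\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Part (a). The two-sided bound follows from Lemma \ref{value}, since $V(1)\le V(x)$ and since $V$ is finite as soon as $V(x)$ is. By Lemma \ref{basic}(iv) and (v), a solution exists if and only if $V(1)<\infty$, and a solution in $B_w$ exists if and only if $V\in B_w$. By the bound, these two conditions are equivalent to $\Psi(1)<\infty$ and to (G1), respectively.

\medskip
Part (b). Assume (G1) and (G2). Then $V$ is a solution in $B_w$. Let $v\in B_w$ be any solution and put $h(x):=\sup_{[0,x]}(v-V)$. Then $h\in\M\cap B_w$, and Lemma \ref{basic}(iii) gives $v=Lv\le L(V+h)\le V+Sh$. Since $Sh$ is non-decreasing, $h\le Sh$. By Lemma \ref{dich}(i), $h=0$, and so $v=V$.

Now let (G1) hold and (G2) fail. If $\beta m\ge1$, then Lemma \ref{fast} gives a continuum of solutions in $B_w$. If $\beta m<1$, take $b$ from Lemma \ref{dich}(ii). The difference $b-V$ is unbounded from above. Otherwise, by (\ref{linear}) and part (a), $b$ would grow at most linearly, and Lemma \ref{dich}(i) for the weight $1+x$ would give $b=0$. So there is $x_0$ with $b(x_0)>V(x_0)+C_0+1$. For each $c\in[V(x_0),V(x_0)+1]$, Lemma \ref{build} yields $v\in\M$ with $v=Lv\ge Sv$ and $v(x_0)=c$. By Lemma \ref{harnack}, $v$ is finite and lies in $B_w$. Together with (a), this proves (b).

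\medskip
Part (c). By Lemma \ref{basic} and (P3), the functions $V$ and $SV$ are continuous and concave. Hence $y\mapsto u(x-y)+SV(y)$ has a unique maximiser $i^*(x)$ on $[0,x]$. Let $x'<x''$, $y':=i^*(x')$ and $y'':=i^*(x'')$. Investing $y'$ at $x''$ shows that $V(x'')>V(x')$. If $y''<y'$, then the concavity of $u$ gives
$$u(x''-y')-u(x''-y'')\ge u(x'-y')-u(x'-y''),$$
so $y'$ is a second maximiser at $x''$, which is impossible. Thus $i^*$ is non-decreasing. Exchanging the roles of $u$ and $SV$ shows that $c^*$ is non-decreasing. Since $i^*(x)+c^*(x)=x$, both functions are Lipschitz continuous.

It follows by induction that $J_n(\cdot,i^*)\in\M$. Hence $W:=J(\cdot,i^*)$ belongs to $\M$, and $W(x)=u(c^*(x))+SW(i^*(x))$ by (P3). The function $h(x):=\sup_{[0,x]}(V-W)$ lies in $\M\cap B_w$. By Lemma \ref{basic}(iii),
$$V(x)-W(x)=SV(i^*(x))-SW(i^*(x))\le Sh(i^*(x))\le Sh(x).$$
So $h\le Sh$, and Lemma \ref{dich}(i) yields $W=V$.

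Strict concavity needs a separate argument, because two incomes might lead to the same consumption. Define
$$g(x):=\sup\{V(x'')-V(x'):\ 0\le x'\le x''\le x,\ V\mbox{ is affine on }[x',x'']\}.$$
Then $g\in\M$ and $g\le V$. Let $V$ be affine on $[x',x'']\subset[0,x]$ and put $\Delta:=V(x'')-V(x')$. Let $y'\le y''$ and $c'\le c''$ be the optimal investments and consumptions at $x'$ and $x''$. Put $X':=f(y',\xi)$ and $X'':=f(y'',\xi)$. Investing $(y'+y'')/2$ at the midpoint, we find that
\begin{align*}
V\Big(\frac{x'+x''}2\Big)&\ge u\Big(\frac{c'+c''}2\Big)+\beta\rho\Big(V\Big(\frac{X'+X''}2\Big)\Big)\\
&\ge\frac{u(c')+u(c'')}2+\beta\rho\Big(\frac{V(X')+V(X'')}2\Big)\ge\frac{V(x')+V(x'')}2.
\end{align*}
Equality must hold throughout. By (U1), $c'=c''$. By (P1), $V$ is a.s.\ affine on $[X',X'']$. By (P2), $V(X'')-V(X')$ is a.s.\ constant, and the constant is $\Delta/\beta$ because $\Delta=SV(y'')-SV(y')$. Since $X''\le f(x,\xi)$, we get $g(f(x,\xi))\ge\Delta/\beta$ a.s., and so $Sg(x)\ge\Delta$. Therefore $g\le Sg$, and $g=0$ by Lemma \ref{dich}(i). As $V$ is increasing, it is affine on no interval of positive length.
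\end{proof}

\section{Concave Solutions}

By Lemma \ref{basic}(v), a concave solution is automatically continuous, non-decreasing and non-negative. Hence the concave solutions in $B_w$ are precisely the solutions in the class used by \citet{bj}, and part (b) below says exactly when the conclusion of their Theorem 1 is true.

\begin{thm}\label{thm2}
Assume (U1) and (F1).
\begin{itemize}
\item[(a)] There is exactly one concave solution if and only if $\beta m<1$. If $\beta m\ge1$, then there are either no solutions or infinitely many concave ones.
\item[(b)] For a weight $w$, there is exactly one concave solution in $B_w$ if and only if (G1) holds together with at least one of (G2) and $\beta m<1$.
\item[(c)] Let $w(x)=(1+x)^p$ with $p>0$, and let $u\in B_w$. There is exactly one solution in $B_w$ if and only if $\beta m^p<1$.
\end{itemize}
In each of these cases of uniqueness, the solution is $V$, and $V$, $i^*$ and $c^*$ have the properties listed in Theorem \ref{thm1}(c).
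\end{thm}

\begin{lem}\label{hull}
Let $\beta m\ge1$. For every solution $v$ there is a concave solution $\tilde v$ with $v\le\tilde v\le(1+m)v$.
\end{lem}

\begin{proof}
Let $x>0$. By Lemma \ref{fast}(i), $v(m^jx)\le m^jv(x)$ for all $j\ge0$. Since $v$ is non-decreasing, $v(r)\le v(x)(1+mr/x)$ for all $r\ge0$. Hence the least concave majorant $\hat v$ of $v$ satisfies $\hat v(x)\le(1+m)v(x)$. Also $\hat v(0)=v(0)$, since lowering a concave function at $0$ preserves concavity. Being concave and non-negative on $\R_+$, the function $\hat v$ belongs to $\M$.

Now $L\hat v$ is concave and $L\hat v\ge Lv=v$, so $L\hat v\ge\hat v$. By (P2), $L((1+m)v)\le(1+m)v$. Thus $L^n\hat v$ increases to a concave function $\tilde v\le(1+m)v$, which is a solution by Lemma \ref{basic}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\beta m<1$. Concave solutions are non-negative and grow at most linearly. So (\ref{linear}) and Theorem \ref{thm1} show that $V$ is the only one, and that the conclusions of Theorem \ref{thm1}(c) hold. Let $\beta m\ge1$ and suppose that a solution exists. By Lemmas \ref{fast}(ii) and \ref{hull}, there are concave solutions with arbitrarily large values at $1$. This proves (a).

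In (b), condition (G1) is necessary by Theorem \ref{thm1}(a). Assume it, so that $V$ is a concave solution in $B_w$. It is the only one if $\beta m<1$, by (a), or if (G2) holds, by Theorem \ref{thm1}. If both fail, then the infinitely many concave solutions from (a) lie in $B_w$ by Lemma \ref{fast}(iii).

In (c), sufficiency follows from Lemma \ref{drift} and Theorem \ref{thm1}. If $\beta m^p\ge1$, then $n$ steps of finite cost from $x$ lead to a point $s_n\ge m^nx$, and so $\beta^nw(s_n)\ge x^p$. Hence $w_*(x)\ge x^p$ and (G2) fails.

In each case of uniqueness some weight satisfies (G1) and (G2), which gives the last assertion.
\end{proof}

\section{Uniqueness among All Functions}

In this section no restriction is placed on the shape or the growth of a solution.

\begin{thm}\label{thm3}
Assume (U1) and (F1). The following statements are equivalent.
\begin{itemize}
\item[(i)] The Bellman equation has exactly one real-valued Borel solution.
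\item[(ii)] There is a bounded path of finite cost.
\item[(iii)] Condition (\ref{loglog}) holds.
\end{itemize}
If they hold, then the solution is $V$, and $V$, $i^*$ and $c^*$ have the properties listed in Theorem \ref{thm1}(c). Moreover, $L^nv\to V$ uniformly on bounded sets for every non-negative, locally bounded Borel function $v$. If they fail, then there is either no solution or a continuum of solutions.
\end{thm}

\begin{rmk}
If $m<1$, then $P(f(y,\xi)\le y)>0$ for large $y$, and (\ref{loglog}) holds. If $m>1$, it fails. Thus the integral has to be examined only when $m=1$, and there both outcomes occur, see Example \ref{ex2}.
\end{rmk}

\begin{lem}\label{domar}
Let $y,r\ge1$ and suppose that $\varphi(\varepsilon):=\ln^+I(y,(1+\varepsilon)ry)$ is integrable on $(0,1)$. Then there is a path $s$ from $y$ with $K(s)<\infty$ and $\sup_ts_t/r^t<\infty$.
\end{lem}

\begin{proof}
The function $\varphi$ is non-increasing, and hence finite on $(0,\infty)$. Put $\delta:=\frac12\ln(1/\beta)$, and let $e_t$ be the length of the interval $\{\varepsilon\in(0,1):\varphi(\varepsilon)>\varphi(1)+\delta t\}$. Then $\sum_{t\ge0}e_t\le1+\delta^{-1}\int_0^1\varphi<\infty$. The numbers $\varepsilon_t:=e_t+2^{-t}$ are summable and satisfy $\varphi(\varepsilon_t)\le\varphi(1)+\delta t$. Let $s_0:=y$ and $s_{t+1}:=(1+\varepsilon_t)rs_t$. Then $s_t/r^t$ is bounded. By (\ref{scale}),
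$$I(s_t,s_{t+1})\le I(y,(1+\varepsilon_t)ry)\le e^{\varphi(1)}\beta^{-t/2},$$
so $K(s)<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Lemma \ref{domar} with $r=1$ shows that (iii) implies (ii).

\medskip
Assume (ii). Let $s$ be a bounded path with $K:=K(s)<\infty$, and put $y:=\sup_ts_t$. We first prove (iii). Let $\varphi$ be the integrand in (\ref{loglog}) and let $\varepsilon_t:=s_{t+1}/s_t-1$. By (\ref{scale}),
$$I(y,(1+\varepsilon_t)y)\le I(s_t,s_{t+1})\le K\beta^{-t}.$$
If some $\varepsilon_t\le0$, then $\varphi$ is bounded. Otherwise $\sum\varepsilon_t<\infty$, because $s$ is bounded. The set on which $\varphi>\ln^+K+t\ln(1/\beta)$ has length at most $\varepsilon_t$. Hence $\int_0^1\varphi\le\ln^+K+\ln(1/\beta)\sum\varepsilon_t<\infty$.

Next we prove (i). For $x\ge1$, the path $(x,xs_1,xs_2,\ldots)$ is bounded by $xy$, and its cost is at most $K$ by (\ref{scale}). Therefore $\Psi$ is finite, so that $V$ is a solution, and $w_*\le K$ for \emph{every} weight $w$. Given a solution $v$, apply Theorem \ref{thm1} with the weight $1+v$. It yields $v=V$ and the conclusions of part (c) of that theorem.

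Now let $v\ge0$ be Borel and locally bounded, and put $h(x):=\sup_{[0,x]}v$. Lemma \ref{basic}(iii) gives $L^n0\le L^nv\le V+S^nh$. Using (\ref{up}) along the path above, we get $S^nh(x)\le K/\gamma+\beta^nh(xy)$ for $x\ge1$. So the functions $h_n:=\sup_{k\ge n}S^kh$ decrease to a bounded function $h_\infty\in\M$. From $h_{n+1}\le Sh_n$ we obtain $h_\infty\le Sh_\infty\le\beta\sup h_\infty$, that is, $h_\infty=0$. Thus $S^nh\to0$, uniformly on bounded sets by monotonicity. By Dini's theorem, $L^n0\to V$ in the same sense, and the convergence of $L^nv$ follows.

\medskip
Finally, suppose that (ii) fails. Then $I(x,x')=\infty$ whenever $x'\le x$, since otherwise the constant path at $x$ would have finite cost. We claim that for every integer $k\ge1$ there is $n_k$ such that
\begin{equation}\label{nk}
\sum_{t<n}\beta^tI(s_t,s_{t+1})>k\qquad\mbox{whenever }n\ge n_k\mbox{ and }s_0,\ldots,s_n\in[1,k].
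\end{equation}
If not, there are arbitrarily long finite sequences in $[1,k]$ of cost at most $k$, and a diagonal subsequence converges termwise to a path in $[1,k]$. By (F1) and Fatou's lemma, $I$ is lower semicontinuous. So the limit path has cost at most $k$, a contradiction.

Take the $n_k$ increasing, and define a weight by $w(x):=k\beta^{-n_k}$ for $k-1<x\le k$ and $w(0):=w(1)$. A finite sequence $x=s_0,\ldots,s_n$ of finite cost is increasing, so it lies in $[1,k]$ with $k:=\lceil s_n\rceil\ge x$. Either $n\ge n_k$ and (\ref{nk}) applies, or $\beta^nw(s_n)\ge k$. Hence $w_*(x)\ge x$. If a solution exists, then $V$ is finite, and the weight $w+V$ satisfies (G1) but not (G2). By Theorem \ref{thm1}(b), there is a continuum of solutions. In particular, (i) fails.
\end{proof}

\section{Examples}

In all three examples $u$ is any function that satisfies (U1), and $\gamma>0$ is arbitrary.

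\begin{ex}\label{ex1}{\it Multiplicative shocks.}
Let $f(y,z)=y^\theta z$ with $\theta\in(0,1)$. Then $m=0$. By Theorem \ref{thm3}, $V$ is the only solution and $i^*$ is optimal, for every $\beta$ and every law $\nu$. No moment of $\nu$ needs to be finite.

The same is true for $f(y,z)=yz$ whenever $P(\xi<1)>0$, for instance when $\xi$ is lognormal. Suppose in addition that $u(c)=c^\sigma$ with $\sigma\in(0,1)$, and that $\beta E\xi^\sigma\ge1$. Then no weight satisfies (\ref{BJ}). Indeed, iterating (\ref{BJ}) would give
$$(E\xi^\sigma)^n=Eu(\xi_1\cdots\xi_n)\le d\alpha^nw(1)$$
for all $n$, and hence $E\xi^\sigma\le\alpha<1/\beta$. Nevertheless, the weight $(1+x)^\sigma$ satisfies (G1) and (G2) by Lemma \ref{drift}.
\end{ex}

\begin{ex}\label{ex2}{\it Additive shocks.}
Let $f(y,z)=\eta y+z$ with $\eta>0$. Then $m=\eta$, so there is exactly one concave solution if and only if $\beta\eta<1$, whatever the law $\nu$. For pure storage, $\eta=1$, this solution is the only real-valued one if and only if
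$$\int_0^1\ln^+\ln\frac1{\nu([0,\varepsilon])}\,d\varepsilon<\infty.$$
Suppose that $\nu([0,\varepsilon])=\exp(-\exp(\varepsilon^{-a}))$ for small $\varepsilon$, where $a>0$. Then there is one solution for $a<1$ and a continuum of solutions for $a\ge1$. Thus uniqueness cannot be read off the support of the shock.
\end{ex}

\begin{ex}{\it Returns that always exceed $1/\beta$.}
Let $f(y,z)=yz$, so that $m=\operatorname{ess\,inf}\xi$. Assume that $\beta m>1$ and
$$\int_0^1\ln^+\ln\frac1{\nu([0,m+\varepsilon])}\,d\varepsilon<\infty.$$
Define $\theta\in(0,1)$ by $\beta m^\theta=1$, and let $u'$ be the right derivative of $u$. We show that
\begin{align}
\mbox{(G2) holds}&\iff\liminf_{x\to\infty}w(x)/x^\theta=0,\label{e1}\\
\mbox{a solution exists}&\iff\int_1^\infty u'(c)^{1/(1-\theta)}\,dc<\infty.\label{e2}
\end{align}

By Lemma \ref{domar} with $y=1$ and $r=m$, and by (\ref{scale}), there is $C$ such that every $x\ge1$ admits a path with $K(s)\le C$ and $s_t\le Cxm^t$. On the other hand, $t$ steps of finite cost from $x$ always lead to $s_t\ge xm^t$. If the lower limit in (\ref{e1}) is zero, then the monotonicity of $w$ gives $\liminf_t\beta^tw(Cxm^t)=0$, and so $w_*\le C$. If it is positive, then $w(x)\ge\delta x^\theta$ for some $\delta>0$, and so $w_*(x)\ge\delta x^\theta$. This proves (\ref{e1}).

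The same two facts about paths show that $\Psi(1)<\infty$ if and only if
$$\bar U:=\sup\Big\{\sum_{t\ge0}\beta^tu(c_t):\ c_t\ge0,\ \sum_{t\ge0}m^{-t}c_t\le1\Big\}<\infty.$$
Let $d_t\in[0,\infty]$ be the length of the interval $\{c>0:u'(c)>(\beta m)^{-t}\}$, and let $\tau(c)$ be the least $t\ge0$ with $u'(c)>(\beta m)^{-t}$. By Tonelli's theorem,
$$\sum_{t\ge0}m^{-t}d_t=\frac m{m-1}\int_0^\infty m^{-\tau(c)}dc,\qquad
\sum_{t\ge0}\beta^tu(d_t)=\frac1{1-\beta}\int_0^\infty u'(c)\beta^{\tau(c)}dc.$$
On $[1,\infty)$ both integrands lie between two positive multiples of $u'(c)^{1/(1-\theta)}$, and both are integrable on $(0,1)$. If the integral in (\ref{e2}) is finite, then $\bar U<\infty$, because $\beta^tu(c)\le\beta^tu(d_t)+m^{-t}c$. If it is infinite, then $\sum m^{-t}d_t=\infty$. For any $k$ we can therefore choose $c_0=\dots=c_{k-1}=0$ and $c_{t+k}\le d_t$ with $\sum m^{-t}c_t=1$. Then $u(c_{t+k})\ge(\beta m)^{-t}c_{t+k}$, and hence $\bar U\ge(\beta m)^k$. Letting $k\to\infty$ proves (\ref{e2}).
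\end{ex}

\section{Appendix}

The first statement is Chebyshev's association inequality, see Theorem A.19 in \citet{dgl}.

\begin{pr}\label{assoc}
If $X$ is a random variable with values in $\R_+$ and $g_1,g_2:\R_+\to[0,1]$ are non-increasing, then $E[g_1(X)g_2(X)]\ge Eg_1(X)\,Eg_2(X)$.
\end{pr}

The second is Helly's selection theorem, see Chapter VIII in \citet{n}. In this form it follows by applying the theorem to the functions $1-e^{-v_n}$ on the intervals $[0,N]$ and taking a diagonal subsequence.

\begin{pr}\label{helly}
Every sequence of non-decreasing functions $v_n:\R_+\to[0,\infty]$ has a subsequence that converges in $[0,\infty]$ at every point of $\R_+$.
\end{pr}

\end{document}
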